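# One Goal Space for All Tasks: When Spatial and Temporal Abstractions Agree Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

A reachability-aware abstraction groups states into abstract goals so that, along an optimal trajectory, every state of one goal can reach the next goal in $k$ steps. Its guarantees concern one task at a time, although the algorithms that learn it keep one abstraction for many tasks. We ask when a single abstraction can have this property for all tasks.

In this paper, we answer the question in every dimension for point agents $s_{t+1}=s_t+a_t$, whose actions range over a convex body $A$ with the origin in its interior. A locally finite abstraction with goals of bounded diameter exists exactly when $A$ is a product of rational polytopes from three explicit families. Every other indecomposable factor of $A$ must be represented with no abstraction at all. For example, an $\ell_1$ speed limit allows such an abstraction in dimension three, while in dimension four no two states can share a goal. For a Euclidean speed limit, this collapse already occurs in a bounded room of explicit size.

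## 1 Introduction

Feudal *Hierarchical Reinforcement Learning* (HRL) lets a high-level agent choose goals that a low-level agent pursues for $k$ steps (Dayan & Hinton, 1992). In GARA and STAR (Zadem et al., 2023; 2024), the goals are the cells of a partition of the state space. A cell is split when some of its states can reach a target cell and others cannot. Zadem et al. (2024) bound the suboptimality of a *reachability-aware* abstraction and show that finitely many splits produce one.

However, both results are relative to the optimal trajectory of a single task. The learning problem is multi-task, and in Ant Maze the same partition is refined while the task goal changes from episode to episode. A split made for one task creates new targets, which may force splits for other tasks. It is not clear that this process has any fixed point short of separating all states.

In this paper, we determine when it has one for a point agent, the simplest model of the motion seen by STAR's high-level agent. The answer depends only on the action set. Neither a longer horizon nor a coarser resolution changes it. Our contributions are the following:

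1. A classification of the convex action sets for which one locally finite abstraction serves all tasks. The goals may be arbitrary sets of bounded diameter. For every other indecomposable action set, they must be single states (Section 4).
2. Versions of the negative result for bounded environments containing an open room, with explicit constants for the Euclidean ball (Section 4).
3. Consequences for $\ell_p$ speed limits, for goals represented as hyper-rectangles, and for the termination of the refinement (Section 5).

## 2 Related Work

Goal representations have been analysed through the suboptimality they induce (Nachum et al., 2019), their sufficiency for choosing actions (Hyeon et al., 2026) and their sample complexity (Wibault et al., 2026). Our question is about existence, and arises because the goals of Zadem et al. (2024) are sets subject to an all-or-none reachability condition.

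A partition satisfying this condition everywhere is a bisimulation of the unlabelled $k$-step transition relation, and the splitting rule is that of partition refinement (Paige & Tarjan, 1987). Finite bisimulations are known for timed automata (Alur & Dill, 1994), for controllable linear systems with suitable observations (Tabuada & Pappas, 2006), and for discrete-time rectangular automata (Henzinger & Kopke, 1999). The last is the closest positive result. It covers action sets that are rational boxes, and our construction generalises these region constructions. On the negative side, Henzinger & Kopke (1996) give continuous-time examples where state equivalences degenerate to equality. Fan & Tarraf (2015) study existence for linear systems with finitely many inputs. We know of no earlier classification over all convex action sets.

The closest rigidity result is due to Balister et al. (2018). They show that a bijection of a finite-dimensional normed space preserving the integer parts of distances is an isometry, except on an $\ell_\infty$ summand. Our theorem has a similar form. It concerns partitions, allows asymmetric bodies, and has more exceptions.

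Our proof passes through lattice dicings, whose correspondence with unimodular systems is due to Erdahl & Ryshkov (1994). Polytopes with normals in such a system are generally not closed under Minkowski sums. Early et al. (2025) use alternating cycles to study when two alcoved polytopes have an alcoved sum, and our inequality (3) is of that kind. We need the bodies that can be added to *every* polytope of an arbitrary unimodular system. One of our three families is familiar. It consists essentially of the isocanted polytopes of de la Puente & Clavería (2020), and its closure property is the stability of $L^\natural$-convex sets under adding a box (Murota, 2003).

## 3 Task-Independent Abstraction via Reachability

We consider a deterministic environment with state space $\mathcal S\subseteq\mathbb R^d$. Let $A\subset\mathbb R^d$ be compact and convex, with $0$ in its interior. A *room* is a Euclidean ball in $\mathcal S$ such that, from each of its points $s$, the states reachable in one step are exactly $s+A$. We assume nothing about the dynamics outside a room. In *free space*, $\mathcal S=\mathbb R^d$ and every ball is a room.

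A *round* consists of $k$ steps. Away from the boundary of a room, the states reachable from $s$ in one round are $s+kA$.

### 3.1 Universal Abstractions

An abstraction is a partition of $\mathcal S$ into *goals*, and $\mathcal N(s)$ denotes the goal containing $s$. It has *resolution* $\epsilon$ if all goals have diameter at most $\epsilon$. It is *locally finite* if every bounded set meets finitely many goals. We take the low-level policy to be ideal, so that it reaches its target in one round whenever some action sequence does.

**Definition 1 (Universal Abstraction).** $\mathcal N$ is *universal* if, for all goals $G$ and $G'$, either every state of $G$ can reach $G'$ in one round, or none can.

Universality is the pairwise reachability condition of Zadem et al. (2024, Definition 3, Condition 3), imposed along all minimum-time trajectories. Indeed, if $s$ reaches $s'\ne s$ in one round, then $(s,s')$ is such a trajectory, so all of $\mathcal N(s)$ must reach $\mathcal N(s')$. Conversely, a universal abstraction satisfies the condition along every trajectory.

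Their Condition 4, imposed with tolerance $\epsilon$ for every task goal, says that the resolution is $\epsilon$. We do not impose their disjointness condition, which cannot hold for tasks that start and end in the same cell.

Such an abstraction loses no time on any task. If $s$ can reach $g^*$ in $m$ rounds, then some sequence of $m$ abstract goals takes every state of $\mathcal N(s)$ to within $\epsilon$ of $g^*$.

### 3.2 Three Families of Action Sets

A convex body is *indecomposable* if no linear change of coordinates makes it a Cartesian product of two bodies of positive dimension. Every body is a product of indecomposable ones in suitable coordinates.

**Definition 2 (Block).** A convex body with $0$ in its interior is a *block* if, in suitable linear coordinates, it is a rational translate of one of the following polytopes with rational parameters:

1. **Hexagon**, possibly with some sides missing:
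$$\{(x,y): a\le x\le a',\ \ b\le y\le b',\ \ c\le x-y\le c'\}.$$
2. **Swept box**, with $n\ge1$ and $c\ge0$:
$$[q_1,p_1]\times\dots\times[q_n,p_n]+[0,c]\cdot(1,\dots,1).$$
3. **Cut bipyramid**, with $n\ge2$ and $\alpha\le0\le\beta$:
$$\{(t,y_1,\dots,y_n): \alpha\le t\le\beta,\ \ |y_i|+|t|\le r_i \text{ for all } i\}.$$

In dimension one, $[-a,b]$ is a block exactly when $a/b$ is rational.

## 4 Theoretical Properties of Universal Abstractions

In this section, we show that (i) products of blocks have locally finite universal abstractions, and (ii) no other factor can be abstracted. The proofs are in Appendix A. We fix $k\ge1$ and a decomposition $A=A_1\times\dots\times A_r$ into indecomposable bodies, with projections $\pi_1,\dots,\pi_r$.

**Theorem 1 (Classification).** *In free space, the following hold.*

1. *If $A_i$ is not a block and $\mathcal N$ is universal with finite resolution, then $\pi_i(s')=\pi_i(s)$ whenever $s'\in\mathcal N(s)$.*
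2. *If $A$ is a product of blocks, then for every $\epsilon>0$ there is a locally finite abstraction of resolution $\epsilon$, with convex goals, that is universal for all $k$ simultaneously.*

*In particular, a locally finite universal abstraction of finite resolution exists if and only if $A$ is a product of blocks.*

For an indecomposable action set there is thus no middle case. Either finitely many goals per unit volume suffice at each resolution, or every goal is a single state. The negative result persists in bounded environments.

**Theorem 2 (Bounded Environments).** *Let $\mathcal N$ be a universal abstraction of resolution $\epsilon$ of any environment.*

1. *Suppose that $A_i$ is not a block. For every $\delta>0$ there is $R=R(A,k,\epsilon,\delta)$ such that, if $s$ is the centre of a room of radius $R$, then $\|\pi_i(s'-s)\|_2\le\delta$ for all $s'\in\mathcal N(s)$.*
2. *Suppose that $A$ is the Euclidean unit ball and $d\ge2$. In a room of radius $R\ge202(k+\epsilon)$, every state $s$ within distance $R-k-2\epsilon$ of the centre satisfies $\mathcal N(s)=\{s\}$.*

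The classification rests on two lemmas. To state them, let $K$ be a convex body with $0$ in its interior, in a finite-dimensional space $V$. For a linear form $u$, put $h(u):=\max_K u$. Call $u$ *regular* if $\{u=1\}$ is the only supporting hyperplane of $K$ at some boundary point.

**Definition 3 (Bisimulation and Walls).** A *$K$-bisimulation* is a symmetric relation $\sim$ on $V$ such that, whenever $x\sim y$ and $q\in K$, there is $q'\in K$ with $x+q\sim y+q'$. For $u\neq0$, put
$$T_u:=\{t\in\mathbb R:\text{ there are no } x\sim y \text{ with } u(y)<t<u(x)\}.$$
The hyperplanes $\{u=t\}$ with $t\in T_u$ are *walls*. A *node* is a point lying on $\dim V$ walls with independent normals.

In free space, sharing a goal of a universal abstraction is a $kA$-bisimulation. Its walls are the hyperplanes that no goal straddles.

**Definition 4 (Hereditary Body).** A *unimodular system* is a finite spanning set $U=-U$ of nonzero linear forms whose bases all have the same determinant up to sign. A *$U$-subspace* is an intersection of kernels of forms in $U$. A convex body $K$ is *$U$-hereditary* if, for every $U$-subspace $L$, the set $K+L$ is an intersection of half-spaces with normals in $U$.

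Taking $L=\{0\}$ shows that a hereditary body is a polytope with facet normals in $U$.

**Lemma 1 (Dichotomy).** *Let $K$ be indecomposable, and let $\sim$ be a $K$-bisimulation with $T_u\ne\emptyset$ for every regular $u$. Then either $x\sim y$ implies $x=y$, or $K$ is hereditary for a unimodular system on which $h$ takes integer values.*

**Lemma 2 (Hereditary Bodies).** *If $K$ is indecomposable and hereditary for a unimodular system on which $h$ takes integer values, then $K$ is a block.*

Intuitively, a distant goal creates walls, because the states that reach it within a given number of rounds locally form a half-space. Walls meet at nodes, and each node acts as a point target that creates further walls. Lemma 1 says that the walls either separate all states or close up into a periodic arrangement. Lemma 2 lists the bodies for which they can close up.

## 5 Evaluation on Standard Action Sets

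We use the theorems to answer three questions: 1) Which speed limits allow a universal abstraction? 2) Do hyper-rectangles suffice as goals? 3) Does the refinement stop when it must serve all tasks?

### 5.1 Comparison of Speed Limits

**Corollary 1.** *Let $A$ be the unit ball of $\ell_p^d$, with $d\ge2$. In free space, a locally finite universal abstraction of finite resolution exists if $p=\infty$, or if $p=1$ and $d\le3$. In all other cases, every universal abstraction of finite resolution consists of singletons.*

*Proof.* The cube and the planar $\ell_1$ ball are products of intervals. The octahedron is linearly equivalent to the cut bipyramid $\{|y_1|+|t|\le1,\ |y_2|+|t|\le1\}$.

For $1<p<\infty$ the ball is strictly convex, so it is indecomposable and is not a polytope.

For $p=1$ and $d\ge4$, all two-dimensional faces are triangles, so the ball is neither a product nor a sum of segments. It has $2^d$ facets, whereas a cut bipyramid has at most $4d-2<2^d$. ∎

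### 5.2 Representation Analysis

**Corollary 2.** *In free space, a locally finite universal abstraction of finite resolution whose goals are axis-parallel boxes exists if and only if $A=\prod_i[-a_i,b_i]$ with all ratios $a_i/b_i$ rational.*

*Proof.* For a goal $G$, the convex set $G-kA$ is a finite union of boxes, so its closure is a box $Q$. Then $-kA=\{x:x+\overline G\subseteq Q\}$ is a box, and Theorem 1 gives the rationality. Conversely, the construction of Appendix A.4 produces boxes for such an $A$. ∎

The regular hexagon, the octahedron and the rhombic dodecahedron, centred at the origin, therefore have universal abstractions that STAR's hyper-rectangles cannot express.

### 5.3 Termination of the Refinement

An *exact split* divides a goal into the states that can reach some target goal and the remaining states. The universal abstractions are those with no nontrivial exact split.

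Suppose that $A$ is a product of blocks and $\mathcal S$ is a finite union of the cells of Appendix A.4, with one-step successors $(s+A)\cap\mathcal S$. If the initial goals are unions of these cells, they remain so after every split. The refinement therefore stops, whatever the order of the splits.

Suppose instead that Theorem 2(2) applies and the initial partition is finite with resolution $\epsilon$. Splits preserve both properties, so the refinement never reaches a fixed point. This does not conflict with Theorem 2 of Zadem et al. (2024), which concerns one trajectory.

## 6 Conclusion

For point agents in free space, one locally finite goal space of bounded resolution can be exact for all tasks only when the action set is a product of rational hexagons, swept boxes and cut bipyramids. Any other factor must be kept in full.

The obstruction concerns exactness. With one spare step per round, any sufficiently fine grid serves all tasks, at a time overhead of $1/k$. Our results do not cover stochastic or nonlinear dynamics, or the approximate inclusion test used in STAR's implementation. Theorem 2(1) also gives no rate. We leave open whether a room of finite size forces an exact collapse for every action set outside the list, as it does for the Euclidean ball.

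## A Proofs of Theorems

### A.1 Walls and Nodes

We use two facts from Rockafellar (1970, Theorems 18.8 and 25.1). First, $K$ is the intersection of the half-spaces $\{u\le1\}$ over its regular forms. In particular, these forms span $V^*$.

Second, if $u$ is regular at the boundary point $v$, then the gauge $\gamma(x):=\inf\{\lambda>0:x\in\lambda K\}$ is differentiable at $v$ with derivative $u$. By homogeneity,
$$\gamma(\lambda v+z)=u(\lambda v+z)+o(1)\qquad(\lambda\to\infty),\tag{1}$$
uniformly for bounded $z$.

Each set $T_u$ is closed, and $T_{\lambda u}=\lambda T_u$ for $\lambda\ne0$. A $K$-bisimulation is also an $mK$-bisimulation for every integer $m\ge1$. Its image under a linear surjection $\pi$ is a $\pi K$-bisimulation, and the set $T_u$ of the image is the set $T_{u\circ\pi}$ of the original relation.

**Lemma 3.** *$T_u$ is invariant under translation by the closed subgroup of $\mathbb R$ generated by $h(u)$ and $h(-u)$.*

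*Proof.* Let $t\in T_u$, and suppose $x\sim y$ with $u(y)<t-h(u)<u(x)$. Take $q\in K$ with $u(q)=h(u)$, and a matching $q'$. Then $u(y+q')<t<u(x+q)$, a contradiction. So $t-h(u)\in T_u$.

Applying this to $-u$ gives $t+h(-u)\in T_u$. The closed semigroup generated by a negative and a positive number is a group: it is cyclic if their ratio is rational, and is $\mathbb R$ otherwise. ∎

**Lemma 4.** *If $p$ is a node and $w$ is regular, then $w(p)\in T_w$.*

*Proof.* Translate the relation so that $p=0$. Let $u_1,\dots,u_d$ be a basis of normals of walls through $0$. Choose their signs so that $w=\sum_i c_iu_i$ with $c_i\ge0$. By Lemma 3, every point $z$ of the lattice
$$Z:=\{z:u_i(z)\in h(u_i)\mathbb Z\text{ for all }i\}$$
satisfies $u_i(z)\in T_{u_i}$ for all $i$.

Suppose $x\sim y$ with $w(y)<-2\eta$ and $w(x)>2\eta$, where $\eta>0$. Let $Z_\eta$ consist of the points $z\in Z$ for which $w(z)$ is at distance less than $\eta$ from an integer. Every point of $V$ is within a bounded distance of $Z_\eta$. To see this, divide $\mathbb R/\mathbb Z$ into finitely many arcs shorter than $\eta$, and classify the points of $Z$ by the arc containing $w(z)$. Subtracting a fixed representative maps each class into $Z_\eta$.

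Let $w$ be regular at $v$. For large $\lambda$, choose $z\in Z_\eta$ within this bounded distance of $\lambda v$, and a positive integer $m$ with $|w(z)-m|<\eta$. By (1),
$$\gamma(z-x)=w(z)-w(x)+o(1)<m.$$
Hence $z$ is interior to $x+mK$, and some $x'\in x+mK$ has $u_i(x')>u_i(z)$ for all $i$.

Take $y'\in y+mK$ with $y'\sim x'$. The walls through $z$ force $u_i(y')\ge u_i(z)$ for all $i$, so $w(y')\ge w(z)>m-\eta$. But $h(w)=1$ gives $w(y')\le w(y)+m<m-2\eta$, a contradiction. ∎

For the next lemma, let $K=kA$. Let $\mathcal N_1,\mathcal N_2,\dots$ be universal abstractions of resolution $\epsilon$, in environments with rooms centred at $0$ of radii $R_j\to\infty$. Limits in $j$ are taken along a fixed non-principal ultrafilter, so that all bounded sequences converge. "For most $j$" refers to this ultrafilter. Write $x\sim y$ if there are $x_j\to x$ and $y_j\to y$ with $y_j\in\mathcal N_j(x_j)$.

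**Lemma 5.** *This relation is a $K$-bisimulation, and $T_u\neq\emptyset$ for every regular $u$.*

*Proof.* Let $x\sim y$ and $q\in K$. For most $j$, the states $x_j$ and $y_j$ are deep inside the room. Universality then gives $q_j\in K$ with $y_j+q_j\in\mathcal N_j(x_j+q)$. Thus $x+q\sim y+\lim q_j$.

Now let $u$ be regular at $v$, and put
$$G_j:=\mathcal N_j(\sqrt{R_j}\,v),\qquad c_j:=\inf_{G_j}u,\qquad m_j:=\lfloor c_j\rfloor,\qquad t:=\lim(c_j-m_j).$$
Choose $z_j\in G_j$ with $u(z_j)<c_j+1/j$. Suppose $x\sim y$ with $u(y)<t<u(x)$. Since $z_j$ is within $\epsilon$ of $\sqrt{R_j}\,v$, equation (1) gives, for most $j$,
$$\gamma(z_j-x_j)=m_j+t-u(x)+o(1)<m_j.$$
So $x_j$ reaches $z_j$ in $m_j$ rounds along a straight line.

By universality, $y_j$ can follow the same sequence of goals. Both trajectories stay within $O(\sqrt{R_j})$ of the origin, hence inside the room. Therefore $G_j$ meets $y_j+m_jK$, which gives $c_j\le u(y_j)+m_j$. In the limit $t\le u(y)$, a contradiction. So $t\in T_u$. ∎

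### A.2 Proof of Lemma 1

If $\dim V=1$, write $K=[-a,b]$. When $a/b$ is irrational, Lemma 3 gives $T_u=\mathbb R$, so $x\sim y$ implies $x=y$. Otherwise we rescale the coordinate to make $a$ and $b$ integers. Assume from now on that $\dim V\ge2$.

Let $\Lambda$ be the set of nodes. It is nonempty because the regular forms span $V^*$, and we translate the relation so that $0\in\Lambda$. Put
$$\widetilde U:=\{u\ne0:u(\Lambda)\subseteq T_u\}.$$
This set is closed under nonzero scaling, and contains the regular forms by Lemma 4. For every basis $b_1,\dots,b_d$ contained in $\widetilde U$, the definitions give
$$\Lambda=\{p:b_i(p)\in T_{b_i}\text{ for all }i\}.\tag{2}$$

**Heredity.** Let $L\ne V$ be an intersection of kernels of forms in $\widetilde U$, and let $\pi:V\to V/L$ be the quotient map. For $p\in\Lambda$, the point $\pi(p)$ is a node of the projected relation. By Lemma 4, every regular form of $\pi K$, viewed as a form on $V$, belongs to $\widetilde U$. So $K+L$ is an intersection of half-spaces with normals in $\widetilde U$.

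**Connectedness.** There is no splitting $V^*=W\oplus W'$ into nonzero subspaces with $\widetilde U\subseteq W\cup W'$. Otherwise the inequalities defining $K$ would exhibit it as a product.

**Each $T_u$ is a group.** Let $u_0\in\widetilde U$. By connectedness, $u_0$ lies in the span of the elements of $\widetilde U$ not parallel to it. Hence it belongs to a minimal dependent set $u_0,\dots,u_m\in\widetilde U$ with $m\ge2$. Rescale the other elements so that $\sum_i u_i=0$.

Any $m$ of these forms extend to a basis in $\widetilde U$. By (2),
$$\sum_{i\ne j}T_{u_i}\subseteq-T_{u_j}\qquad\text{for every }j.$$
All these sets contain $0$, so $T_{u_i}=-T_{u_j}$ whenever $i\ne j$. As there are at least three indices, they all equal one set $T$ with $T=-T$ and $T+T\subseteq T$. Thus $T$ is a closed subgroup of $\mathbb R$, and it is nonzero by Lemma 3. It is either $\mathbb R$ or infinite cyclic.

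This argument also shows that all forms in a minimal dependent set have the same one of these two types, as parallel forms clearly do. The spans of the two types are therefore independent. By connectedness, only one type occurs.

**Conclusion.** If $T_u=\mathbb R$ for all $u\in\widetilde U$, then $x\sim y$ implies $u(x)=u(y)$ on a spanning set of forms, so $x=y$.

Otherwise, let $U:=\{u\in\widetilde U:T_u=\mathbb Z\}$, which contains a positive multiple of each element of $\widetilde U$. By (2), $\Lambda$ is a lattice and every basis in $U$ is a basis of its dual lattice. So all these bases have the same determinant up to sign. By Cramer's rule, every element of $U$ has coordinates in $\{0,\pm1\}$ in a fixed basis, so $U$ is finite. Hence $U$ is unimodular and $K$ is $U$-hereditary. Lemma 3 gives $h(u)\in\mathbb Z$ for $u\in U$. ∎

### A.3 Proof of Lemma 2

Choosing one form from each pair $\pm u$ of a unimodular system gives a regular matroid. We use three classical facts.

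- **(M1)** A regular matroid with no minor isomorphic to $M^*(\mathsf K_{3,3})$ or $M^*(\mathsf K_5)$ is graphic (Tutte, 1959).
- **(M2)** Every minor of a matroid is a spanning restriction of a contraction (Oxley, 2011, Section 3.3).
- **(M3)** Unimodular systems with isomorphic matroids are linearly equivalent. Indeed, real representations of a binary matroid are unique up to linear maps and rescaling of elements (Oxley, 2011, Section 6.6). Circuit relations have coefficients $\pm1$ in both systems, so the scale factors have constant absolute value on each component.

Let $K$ be $U$-hereditary, and put $\omega(w):=h(w)+h(-w)$. This is a norm on $V^*$. We record two consequences of heredity.

**Closure.** Let $H$ be a $U$-subspace. The image of $K$ in $V/H$ is hereditary for the forms of $U$ that vanish on $H$. The section $K\cap H$ is hereditary for the nonzero restrictions of $U$ to $H$, because
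$$(K\cap H)+L=(K+L)\cap H\qquad\text{for }L\subseteq H.$$
Both systems are unimodular. The second represents a contraction of the matroid, up to loops and parallel elements, and every contraction arises this way.

**Additivity.** Let $W_1,\dots,W_r$ be independent subspaces of $V^*$, each spanned by forms of $U$. Suppose that every form of $U$ in $W:=\bigoplus_i W_i$ lies in some $W_i$. By heredity, the image of $K$ in $V/W^\perp$ is then a product. Hence
$$h\Big(\sum_i w_i\Big)=\sum_i h(w_i)\qquad\text{for }w_i\in W_i,$$
and the same holds for $\omega$.

**Step 1: Graphic systems.** Suppose $V=\mathbb R^n/\mathbb R\mathbf 1$ and $U=\{\pm(x_i-x_j):ij\in E(\Gamma)\}$, where $\Gamma$ is a simple 2-connected graph. We show that $\Gamma$ is $\mathsf K_n$, $\mathsf K_{2,n-2}$ or $\mathsf K_{1,1,n-2}$.

For all $i\ne j$, write $h_{ij}:=h(x_i-x_j)$ and $\omega_{ij}:=h_{ij}+h_{ji}>0$. Suppose $\{i,j\}$ and $\{l,m\}$ lie in two disjoint connected vertex sets. Additivity applies to the spans of the edges inside these sets. Together with the subadditivity of $h$, it gives
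$$h_{ij}+h_{lm}=h(x_i-x_j+x_l-x_m)\le h_{im}+h_{lj}.\tag{3}$$
If $i,j,l$ is an induced path, additivity applied to its two edges gives
$$h_{il}=h_{ij}+h_{jl}.\tag{4}$$
Both relations also hold for $\omega$.

Let $C$ be a cycle of length at least five. For any four of its vertices $i,j,l,m$ in cyclic order, applying (3) to both pairs of opposite arcs yields
$$\omega_{ij}+\omega_{lm}=\omega_{im}+\omega_{jl}.$$
Take any five vertices $1,\dots,5$ of $C$ in cyclic order. Solve $\omega_{i,i+1}=\rho_i+\rho_{i+1}$ with indices modulo $5$, which is possible because $5$ is odd. Then
$$\omega_{13}=\omega_{15}+\omega_{34}-\omega_{45}=\rho_1+\rho_3,$$
and likewise for the other diagonals.

Consequently $\rho_i=(\omega_{ij}+\omega_{il}-\omega_{jl})/2$. Any two triples containing $i$ lie in a common set of five vertices, so this value is independent of $j,l\in C$. Thus $\omega_{ij}=\rho_i+\rho_j$ for all distinct vertices of $C$.

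By (4), the midpoint $j$ of an induced three-vertex path in $\Gamma[C]$ has $\rho_j=0$. As $\omega_{ij}>0$, at most one vertex is such a midpoint. But a 2-connected graph that is not complete has at least two. Given one induced path, a shortest path between its ends that avoids its midpoint provides another. So $C$ induces a clique.

If $\Gamma$ has a cycle of length at least five, take a longest one. If it missed a vertex, 2-connectedness would give a path through that vertex meeting the cycle only in its two distinct ends. Closing this path through the whole clique would give a longer cycle. So $\Gamma$ is complete.

Suppose there is no such cycle. The claim is immediate for $n\le4$. For $n\ge5$, the same extension argument shows that a longest cycle has length four. Each other vertex lies on a path meeting this cycle only in its two distinct ends. Such a path must have two edges and join opposite vertices. All these paths must join the same pair $a,b$, since otherwise there is a 6-cycle. Hence all other vertices are adjacent to both $a$ and $b$, and an edge between two of them would create a 5-cycle. So $\Gamma$ is $\mathsf K_{2,n-2}$ or $\mathsf K_{1,1,n-2}$.

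**Step 2: There is no $M^*(\mathsf K_{3,3})$ minor.** Suppose there is one. By closure, (M2) and (M3), we may assume that $V$ is the space of circulations of $\mathsf K_{3,3}$ and that $U$ contains the edge flows. Equivalently, $V$ consists of the $3\times3$ matrices with zero row and column sums, and $U$ contains the nine entries $e_{ij}$.

The edges outside a spanning tree form a basis in $U$. The unit circulation around any cycle is, up to sign, a dual basis vector for a suitable tree. So every form of $U$ takes a value in $\{0,\pm1\}$ on it.

Suppose $ae_{11}+be_{22}+ce_{33}\in U$. These three entries are independent, so $a,b,c\in\{0,\pm1\}$. Evaluating on the cycles
$$\begin{pmatrix}1&-1&0\\-1&1&0\\0&0&0\end{pmatrix},\qquad\begin{pmatrix}1&0&-1\\0&-1&1\\-1&1&0\end{pmatrix}$$
gives $|a\pm b|\le1$, so $ab=0$. By symmetry, only one coefficient is nonzero.

Additivity therefore applies to $e_{11},e_{22},e_{33}$. Since $e_{11}+e_{22}-e_{33}=-e_{12}-e_{21}$, we obtain
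$$\omega(e_{11})+\omega(e_{22})+\omega(e_{33})\le\omega(e_{12})+\omega(e_{21}).$$
The same argument applies after any permutation of rows and columns. Averaging gives $3\bar\omega\le2\bar\omega$, where $\bar\omega>0$ is the mean of the $\omega(e_{ij})$. This is a contradiction.

**Step 3: There is no $M^*(\mathsf K_5)$ minor.** Otherwise we may assume, in the same way, that $V$ is the space of circulations of $\mathsf K_5$ and that $U$ contains the edge flows $f_{ij}=-f_{ji}$.

The six flows from $\{1,2\}$ to $\{3,4,5\}$ form a circuit spanning a five-dimensional space $W$. This space also contains $f_{12}=-f_{13}-f_{14}-f_{15}$. Since $M^*(\mathsf K_5)$ has rank six, Step 2 and (M1) show that $U\cap W$ is graphic. Its graph has a spanning 6-cycle, so it is $\mathsf K_6$ by closure and Step 1.

In this graph, the circuit $f_{12},f_{13},f_{14},f_{15}$ is a directed 4-cycle. Its chords are present, so $f_{1i}+f_{1j}\in U$ for some $i\ne j$. This form is the flow on the new edge when vertex $1$ of $\mathsf K_5$ is split into two adjacent vertices of degree three, one of which keeps the neighbours $i,j$. The split graph contains $\mathsf K_{3,3}$. So the matroid of $U$ has an $M^*(\mathsf K_{3,3})$ minor, contradicting Step 2.

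**Step 4: Identifying $K$.** By (M1) and (M3), the system $U$ of the lemma is that of a simple connected graph $\Gamma$. Thus $K$ is defined by the inequalities $x_i-x_j\le h_{ij}$ on the edges, taken in both directions, and these bounds are integers. Since $K$ is indecomposable, $\Gamma$ has no cut vertex. If $\Gamma$ is $\mathsf K_2$ or $\mathsf K_3$, then $K$ is a rational interval or hexagon. By Step 1, two cases remain.

*Case $\Gamma=\mathsf K_n$ with $n\ge4$.* Applying (3) in both directions shows that $h_{ij}-h_{lj}$ does not depend on $j\notin\{i,l\}$. These differences sum to zero around any triple of indices, as one sees by choosing $j$ outside the triple. They therefore have the form $p_i-p_l$, and so $h_{ij}=p_i-q_j$ for rational numbers $p_i,q_j$.

The inequality $h_{li}+h_{ij}\ge h_{lj}$ gives $p_i\ge q_i$. Hence $x\in K$ exactly when $\max_i(x_i-p_i)\le\min_j(x_j-q_j)$. This says that $K$ is the image of the box $\prod_i[q_i,p_i]$ in $\mathbb R^n/\mathbb R\mathbf1$. In the coordinates $x_i-x_n$, it is a swept box.

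*Case $\Gamma=\mathsf K_{2,n-2}$ or $\mathsf K_{1,1,n-2}$ with $n\ge4$.* Let $a,b$ be the two poles, and let $i\ne j$ be other vertices. Relations (3) and (4) give
$$h_{ia}+h_{jb}=h_{ib}+h_{ja},\qquad h_{ia}+h_{aj}=h_{ib}+h_{bj}.$$
So all the differences $h_{ia}-h_{ib}$ and $h_{bj}-h_{aj}$ have one common value. A rational translation in $x_a$ makes this value zero. Rational translations in the $x_i$ then give $h_{ia}=h_{ib}=h_{ai}=h_{bi}=:r_i$.

Put $t:=(x_a-x_b)/2$ and $y_i:=x_i-(x_a+x_b)/2$. The inequalities become $|y_i|+|t|\le r_i$, together with rational bounds $\alpha\le t\le\beta$, which may be redundant. If $0\notin[\alpha,\beta]$, translate $t$ so that the nearer endpoint becomes $0$. This only changes the $r_i$ and the bounds. So $K$ is a translate of a cut bipyramid. ∎

### A.4 Proof of Theorem 1(2)

We first check that each of the three polytopes is hereditary for a graphic, hence unimodular, system of rational forms.

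- **Hexagon.** Take $U=\pm\{x,y,x-y\}$. Adding the kernel of one of these forms to the hexagon gives a strip with that normal.

- **Swept box.** View it as the image of a box $\prod_i[q_i,p_i]$ modulo $\mathbb R\mathbf 1$, and take all the forms $x_i-x_j$. A $U$-subspace $L$ consists of the vectors that are constant on each part of a partition of the indices. The sum with $L$ is defined by $x_i-x_j\le p_i-q_j$ for $i\ne j$ in a common part.

- **Cut bipyramid.** Take $U=\pm\{2t,\ y_i+t,\ y_i-t\}$, the system of $\mathsf K_{1,1,n}$. Let $W$ be spanned by some of these forms.
  - If $t\in W$, then $W$ is spanned by $t$ and some of the $y_i$. The projection is defined by bounds on $t$ and the corresponding inequalities $|y_i\pm t|\le r_i$.
  - If $t\notin W$, then $W$ has a basis of forms $y_i+\sigma_it$, with distinct indices $i$ and signs $\sigma_i$. The projection is the box $|y_i+\sigma_it|\le r_i$, all of which is attained at $t=0$.

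Heredity is preserved by translations, by $x\mapsto-x$, and by products, for which we take the union of the systems. So $-A$ is hereditary for a unimodular system $U$ on which its support function is rational. Multiplying $U$ by a positive integer, we make these values integers.

Take as goals the relatively open cells of the arrangement of hyperplanes $\{u=m\}$, with $u\in U$ and $m\in\mathbb Z$. This partition is locally finite and its goals are convex. Its resolution is at most $\epsilon$ if the multiplier is large enough.

Let $G$ be a goal and $P$ its closure. We show that $G-A$, the set of states that reach $G$ in one step, is a union of goals.

Every face of $P-A$ has the form $F+F'$, where $F$ and $F'$ are the faces of $P$ and $-A$ that maximise a common linear form. The direction space $L$ of $F$ is a $U$-subspace. If $F+F'$ is a facet, then $L+F'$ is a facet of $L-A$ with the same normal. By heredity, this normal can be taken in $U$.

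By unimodularity, every $u\in U$ is integral at the vertices of $P$. Hence $P-A$ is defined by inequalities $u\le m$ with $u\in U$ and $m\in\mathbb Z$. The relative interior of each of its faces, including $P-A$ itself, is therefore a union of goals.

If $F\ne P$, the face $F+F'$ is disjoint from $G-A$. Indeed, any decomposition of one of its points uses a point of $F$, and $F\cap G=\emptyset$. If $F=P$, the relative interior of the face is $G+\operatorname{relint}F'$, which lies in $G-A$. So $G-A$ is a union of goals.

By iteration, $G-kA$ is a union of goals for every $k$. This is universality. ∎

### A.5 Proof of Theorems 2(1) and 1(1)

Suppose that Theorem 2(1) fails. After translating, there are universal abstractions $\mathcal N_j$ of resolution $\epsilon$, rooms centred at $0$ with radii tending to infinity, and states $y_j\in\mathcal N_j(0)$ with $\|\pi_i(y_j)\|_2>\delta$. The limit relation of Lemma 5 then satisfies $0\sim y$ for some $y$ with $\pi_i(y)\ne0$.

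Project this relation by $\pi_i$ to obtain a $kA_i$-bisimulation. If $u$ is regular for $kA_i$ at $v$, then $u\circ\pi_i$ is regular for $kA$ at the point whose $i$-th component is $v$ and whose other components are $0$. So Lemma 5 provides the hypothesis of Lemma 1.

The projected relation relates two distinct points. By Lemmas 1 and 2, $kA_i$ is a block, and hence so is $A_i$. This contradiction proves Theorem 2(1).

In free space, every state is the centre of arbitrarily large rooms. Letting $\delta\to0$ proves Theorem 1(1). When that statement applies, every ball meets infinitely many goals, which gives the last assertion of Theorem 1. ∎

### A.6 Proof of Theorem 2(2)

Centre the room at $0$ and divide all lengths by $k$, so that a round moves the agent by at most $1$. In these units, put $r:=R-1-2\epsilon$, so that $r\ge200(1+\epsilon)$. Let $B$ be the ball of radius $r$ about $0$. Let $D\le\epsilon$ be the supremum of the diameters of the goals meeting $B$. We show that $D=0$.

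**Choosing a target.** Let $x\in B$, and let $a,b\in\mathcal N(x)$ be distinct. Exchange them if necessary so that $\langle a-b,x\rangle\le0$. Turning the direction of $a-b$ by at most $30^\circ$ towards $-x$ gives a unit vector $e$ with
$$\langle e,a-b\rangle\ge\tfrac{\sqrt3}2\|a-b\|,\qquad\langle e,x\rangle\le-\tfrac12\|x\|.$$
The second inequality implies $\|x+re\|\le r$ and $\|x+\tfrac r2e\|\le\tfrac{\sqrt3}2r$.

Let $G:=\mathcal N(x+re)$, which meets $B$. Given $\eta>0$, choose $z\in G$ with $\langle e,z\rangle\le\inf_G\langle e,\cdot\rangle+\eta$.

**Driving $a$ to $z$ at full speed.** We have $\|z-a-re\|\le2\epsilon$. Put $\ell:=\|z-a\|$ and $n:=\lceil\ell/2\rceil$. As $d\ge2$, there is a vector $w$ orthogonal to $z-a$ with
$$\|w\|^2=n^2-\ell^2/4\le\ell+1\le1.01\,r.$$
Define unit vectors $u_1,u_2$ by
$$nu_1=\tfrac12(z-a)+w,\qquad nu_2=\tfrac12(z-a)-w.$$
Then $\|nu_i-\tfrac r2e\|\le\epsilon+\|w\|\le0.08\,r$. Consequently,
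$$\|u_i-e\|\le\arcsin(0.16)<0.17.$$

The agent moves from $a$ to $a_1:=a+nu_1$ in $n$ rounds, and from $a_1$ to $z$ in $n$ more. The turning point lies in $B$, since
$$\|a_1\|\le\tfrac{\sqrt3}2r+\epsilon+0.08\,r<r.$$

**Following from $b$.** By universality, $b$ can follow the same sequence of goals, passing through some $b_1\in\mathcal N(a_1)$ and ending at some $b_2\in G$. The leading trajectory stays within $r+\epsilon$ of the origin. The following one starts each round within $r+2\epsilon$ of the origin, so it also stays in the room.

Thus $\|b_1-b\|\le n$ and $\|b_2-b_1\|\le n$, which gives
$$\langle u_1,a-b\rangle\le\langle u_1,a_1-b_1\rangle,\qquad\langle u_2,a_1-b_1\rangle\le\langle u_2,z-b_2\rangle.$$
The three differences $a-b$, $a_1-b_1$ and $z-b_2$ have norm at most $D$. Replacing $u_i$ by $e$ in the four inner products, we obtain
$$\tfrac{\sqrt3}2\|a-b\|\le\langle e,a-b\rangle\le\langle e,z-b_2\rangle+0.68\,D\le\eta+0.68\,D.$$
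Letting $\eta\to0$ and taking the supremum over $x$, $a$ and $b$ gives $\tfrac{\sqrt3}2D\le0.68\,D$. Hence $D=0$. ∎
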